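# Sources and Targets of Observed Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an agent in the online prediction problem can lower its regret by attending to the actions it actually played. We consider the transformations that move at most $k$ of the $n$ actions onto at most $d$ targets, and we determine their minimax observed regret for long horizons $T$, up to powers of $\ln n$. On fixed reward sequences it is $\sqrt{kT}$ for an agent that ignores its own actions and $\sqrt{dT}$ for an agent that uses them. If the rewards may be revised $B-1$ times, it is $\sqrt{T\min\{k,dB\}}$. Our main result is the algorithm behind the $\sqrt{dT}$ bound. For a single target it reduces observed regret from order $\sqrt{nT}$ to $O(\sqrt{T}\ln^{3/2}n)$.

## 1 Introduction

Marks, Greenwald and Gondek (2004) distinguish expected regret, which is computed from mixed strategies, from observed regret, which is computed from realized actions. They give each regret-matching algorithm in two corresponding versions and prove the same bounds for both. In this paper we ask whether an algorithm ever gains by consulting its realized actions. All rewards are revealed, so these actions tell it nothing new about a fixed reward sequence. We show that the gain can nevertheless be a factor of nearly $\sqrt n$.

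The simplest example is the regret for not having replaced some set of actions by one other action. As far as we know, the best earlier bound of order $\sqrt T$ on its observed version is $O(\sqrt{nT})$, obtained by counting transformations (Cesa-Bianchi and Lugosi, 2003; Blum and Mansour, 2007). Lu, Sun and Zhang (2025) adapt to transformations that are close to the identity or to a constant, but one that replaces half of the actions is close to neither. Dagan et al. (2024) and Peng and Rubinstein (2024) reach average expected swap regret $\epsilon$ in a number of rounds that is polylogarithmic in $n$ but exponential in $1/\epsilon$. For our example we show that $O(\epsilon^{-2}\ln^3 n)$ rounds suffice for observed regret on every fixed sequence. In contrast, $\Omega(\epsilon^{-2}n)$ rounds are needed if the agent ignores its actions, or if the rewards react to them. The latter bound extends the lower bound for observed swap regret of Blum and Mansour (2007), which was sharpened by Ito (2020), to transformations with one target.

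In Section 2 we classify transformations by their sources and targets. In Section 3 we present the algorithm and bound its regret. In Section 4 we prove a lower bound, and in Section 5 we combine the two.

## 2 Transformations and Regret

### 2.1 The Model

Let $N=\{1,\dots,n\}$ be the actions, where $n\ge3$, and let the horizon $T$ be known. In round $t$ the agent computes a mixed strategy $q^t$ from the earlier rewards and its own earlier actions. It draws an action $i_t$ from $q^t$ and then sees the reward vector $r^t\in[0,1]^n$. We write $a^t$ for the indicator vector of $i_t$.

The rewards come from an opponent who holds a *plan*, that is, a complete sequence of reward vectors. Between rounds the opponent may *revise* the unplayed part of the plan, as a function of the actions played so far.

**Definition 1** *An algorithm is* blind *if $q^t$ is a function of $r^1,\dots,r^{t-1}$ alone. For $1\le B\le T$, a* $B$-opponent *is one who never makes more than $B-1$ revisions.*

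Every expected regret matching algorithm is blind. A $1$-opponent is a fixed reward sequence, and a $T$-opponent is fully adaptive.

We will describe our algorithms using private random numbers that persist from round to round. To put such an algorithm in the form above, let $q^t$ be the conditional distribution of its action given its earlier actions, with the earlier rewards held fixed. This preserves the distribution of play against every opponent. The resulting algorithm is generally not blind.

### 2.2 Sources and Targets

A transformation is a map $F:N\to N$. Its *sources* are the actions $i$ with $F(i)\ne i$, and its *targets* are the images of its sources. For $1\le d\le k\le n$, let $\mathcal F_{k,d}$ be the set of transformations with at most $k$ sources and at most $d$ targets.

Following Marks et al., we express the observed regret for a set $\mathcal F$ of transformations through the regret matrix:

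$$M^t_{ij}=\sum_{s=1}^t a^s_i(r^s_j-r^s_i),\qquad R^t_{\mathcal F}=\max_{F\in\mathcal F}\sum_{i\in N}M^t_{iF(i)}. \tag{1}$$

Expected regret is defined in the same way with $q^s$ in place of $a^s$. We abbreviate $R_{\mathcal F_{k,d}}$ to $R_{k,d}$. This regret is non-negative, changes by at most $1$ in a round, and is subadditive over intervals of time.

Internal regret is $R_{1,1}$ and swap regret is $R_{n,n}$. With $z^+=\max\{z,0\}$, the example in the introduction is

$$R^t_{n,1}=\max_{j\in N}\sum_{i\in N}(M^t_{ij})^+. \tag{2}$$

It bounds external regret from above, and in both the observed and expected cases

$$R^t_{n,1}\le nR^t_{1,1}. \tag{3}$$

### 2.3 Minimax Values

Each of the following values is an infimum over algorithms of a supremum over opponents of the mean $\mathcal F$-regret at time $T$.

- $V_B(\mathcal F)$ is for observed regret, all algorithms, and $B$-opponents.
- $V_{blind}(\mathcal F)$ is for observed regret, blind algorithms, and fixed sequences.
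- $V_{exp}(\mathcal F)$ is for expected regret, all algorithms, and fixed sequences.

The next proposition records what the standard arguments give.

**Proposition 2** *For every $\mathcal F$, $V_{exp}(\mathcal F)\le V_1(\mathcal F)$. Both $V_B(\mathcal F_{k,d})$ and $V_{blind}(\mathcal F_{k,d})$ are at most $4\sqrt{kT\ln n}$.*

**Proof**

Given an algorithm, consider the algorithm that plays $\mathbb E[a^t]$. On a fixed sequence this strategy depends only on the earlier rewards, and its expected regret matrix is $\mathbb E[M^T]$. The first claim follows from Jensen's inequality.

Let $m=|\mathcal F_{k,d}|\le n^{2k}$. Exponential expected regret matching is blind and has expected regret at most $\sqrt{2T\ln m}$ on every reward sequence (Cesa-Bianchi and Lugosi, 2003; Corollary 9 of Marks et al.). For each $F$, the difference between observed and expected regret is a martingale, each of whose increments lies conditionally in an interval of length $2$. By Hoeffding's lemma, the largest of these $m$ differences has mean at most $\sqrt{2T\ln m}$ against any opponent. ∎

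## 3 Cascades

An agent that spreads its play over all actions can incur sampling error of order $\sqrt{T/n}$ in each row of $M^T$, and (2) adds up the positive errors. To avoid this, the agent must concentrate its play without knowing in advance which actions will be useful.

We first construct an *editor*, which reads a sequence of actions online and writes another. If the input has large regret, the output is on average better rewarded or more concentrated. We then connect many editors in series. Improvement cannot continue indefinitely, so a typical sequence in the series has small regret.

Throughout this section, let

$$L=\lceil\ln(n+1)\rceil,\qquad \Lambda=1+\ln(n/d). \tag{4}$$

### 3.1 The Editor

The editor keeps one learner for each input action, as in Blum and Mansour (2007), with learning rates tuned as in Auer, Cesa-Bianchi and Gentile (2002). The learners share a cap on the probability of each target. The caps grow multiplicatively, and rounding uses random numbers drawn only once, a device from online covering problems (Alon et al., 2006).

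Fix $\gamma\in(0,1]$ and $\theta\in(0,\infty]$. For an action sequence $a$, let $\tau=\tau(a)$ be the first time at which $R^t_{n,d}(a)\ge\theta$, or $T$ if there is none. A finite $\theta$ is needed only in Section 3.4.

**Definition 3 (Editor)** *The editor keeps counters $m_i$ and scores $S_{ij}$, initially $0$, and caps $y_j$, initially $d/n$. In round $t$ it reads the input action $i=i_t$ and forms a vector $x^t$ as follows.*

1. *If $t>\tau$, then $x^t=0$.*
2. *If $t\le\tau$ and $m_i<L$, then $x^t_j=1/n$ for all $j$. We call this a* warm-up *round.*
3. *Otherwise, let $\eta=\sqrt{L/m_i}$ and*
$$x^t_j=\frac{e^{\eta S_{ij}}}{1+\sum_{l\in N}e^{\eta S_{il}}}. \tag{5}$$
*While some $j$ has $x^t_j>y_j$, charge a* toll *to the least such $j$: subtract $1$ from $S_{ij}$, multiply $y_j$ by $1+\gamma$, and recompute (5). When $r^t$ is revealed, add $r^t_j-r^t_i$ to $S_{ij}$ for every $j$.*

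*At the end of every round, $m_i$ is increased by $\|x^t\|_1$.*

*Before the first round the editor draws independent uniform $u_1,\dots,u_n\in[0,1]$. In round $t$ it* redirects *to the least $j$ such that*

$$u_j<w^t_j,\qquad\text{where } w^t_j=\frac{x^t_j}{2-\sum_{l<j}x^t_l}, \tag{6}$$

*and outputs this $j$. If there is no such $j$, it outputs $i$.*

The output in round $t$ does not use $r^t$. Note also that the vectors $x^t$ do not depend on $u$.

### 3.2 Editor Bounds

Fix the rewards and the input $a$. In the statements below, $m_i$ and $y_j$ denote final values. Define

$$Y=\sum_{j\in N}y_j,\qquad \Gamma=\sum_{t=1}^T\sum_{j\in N}x^t_j(r^t_j-r^t_{i_t}). \tag{7}$$

The first lemma bounds the regret of the input. Its last term will pay for the actions that the editor introduces.

**Lemma 4** *The editor charges finitely many tolls, and*

$$R^\tau_{n,d}(a)\le\Gamma+4\sum_{i\in N}\sqrt{Lm_i}+\frac{2d\Lambda}{\gamma}-\frac{Y}{2\gamma}. \tag{8}$$

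**Proof**

A toll is charged to $j$ only when $y_j<1$. Since $\ln(1+\gamma)\ge\gamma/2$, the total number of tolls charged to $j$ is at most

$$1+\frac2\gamma\ln\frac nd. \tag{9}$$

Fix $i$ and consider the rounds up to $\tau$ with input $i$. Let $\Gamma_i$ be their contribution to $\Gamma$, let $Y_i$ be the total increase of the caps during them, and let $\nu_{ij}$ be the number of tolls charged to $j$ during them. Once $m_i$ has reached $L$, define from the current values

$$\Psi_i=\frac1\eta\ln\frac{1+\sum_je^{\eta S_{ij}}}{n+1},\qquad \eta=\sqrt{L/m_i}\le1. \tag{10}$$

This potential starts at $0$ and changes in three ways.

First, a toll to $j$ multiplies the numerator in (10) by $1-x_j(1-e^{-\eta})\le1-\eta x_j/2$, where $x_j>y_j$ are the values before the toll. So $\Psi_i$ falls by at least $y_j/2$, which is $1/(2\gamma)$ times the increase of the cap.

Second, the scores receive $g_j=r^t_j-r^t_i\in[-1,1]$. Because $e^z\le1+z+z^2$ for $|z|\le1$, this raises $\Psi_i$ by at most $\sum_jx^t_jg_j+\eta\|x^t\|_1$.

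Third, the counter grows from some $m$ to $m'=m+\|x^t\|_1\le2m$, and $\eta$ decreases. By the power mean inequality this does not raise $\Psi_i$. Moreover

$$\eta\|x^t\|_1=\sqrt L\,\frac{m'-m}{\sqrt m}\le3\sqrt L\,(\sqrt{m'}-\sqrt m). \tag{11}$$

Let $\Gamma_i'$ be the part of $\Gamma_i$ that comes after the warm-up. At the end we have

$$\max\{0,\max_jS_{ij}\}-\sqrt{Lm_i}\;\le\;\Psi_i\;\le\;\Gamma'_i+3\sqrt{Lm_i}-3L-\frac{Y_i}{2\gamma}. \tag{12}$$

The left inequality keeps a single term of the numerator in (10). The right inequality sums the three kinds of change, using (11).

Now let $F\in\mathcal F_{n,d}$. The rounds after the warm-up contribute $S_{iF(i)}+\nu_{iF(i)}$ to $M^\tau_{iF(i)}$ if $i$ is a source, and $0$ otherwise. Each of the $L$ warm-up rounds contributes at most $1$ more to $M^\tau_{iF(i)}$ than to $\Gamma_i$. Therefore

$$M^\tau_{iF(i)}\le\Gamma_i+4\sqrt{Lm_i}-\frac{Y_i}{2\gamma}+\nu_{iF(i)}\mathbf 1\{F(i)\ne i\}. \tag{13}$$

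This also holds if $m_i$ never reaches $L$. In that case $Y_i=0$ and there are only $m_i\le\sqrt{Lm_i}$ rounds to consider, all of them warm-up rounds.

Sum (13) over $i$. We have $\sum_iY_i=Y-d$. Since $F$ has at most $d$ targets, the toll terms total at most $d$ times (9). Finally $d+(2d/\gamma)\ln(n/d)+d/(2\gamma)\le2d\Lambda/\gamma$. ∎

Let $T_i$ be the number of times that $i$ occurs in $a$. We measure the payoff and the spread of $a$ by

$$G(a)=\sum_{t=1}^Tr^t\cdot a^t,\qquad H(a)=\sum_{i\in N}h(T_i),\qquad\text{where } h(z)=\ln\left(1+\frac{nz}{T}\right). \tag{14}$$

The function $h$ is concave and $h(0)=0$, so it is subadditive.

**Lemma 5** *Let $a'$ be the output of the editor, and let $X=\sum_im_i/(T_i+T/n)$. Then*

$$\mathbb E[G(a')]=G(a)+\frac\Gamma2,\qquad \mathbb E[H(a')]\le H(a)-\frac X2+\Lambda Y. \tag{15}$$

**Proof**

The product $\prod_{l<j}(1-w^t_l)$ telescopes to $1-\frac12\sum_{l<j}x^t_l$. Hence round $t$ is redirected to $j$ with probability exactly $x^t_j/2$, which gives the first claim.

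Let $O_i$ count the redirected rounds with input $i$, and let $I_j$ count the rounds redirected to $j$. A redirection from $i$ to itself is counted in both. Then $\mathbb E[O_i]=m_i/2$. Since $w^t_j\le x^t_j\le y_j$ for all $t$, we can have $I_j>0$ only if $u_j<y_j$. Thus

$$H(a')=\sum_ih(T_i-O_i+I_i) \tag{16}$$

$$\le H(a)-\sum_i\frac{O_i}{T_i+T/n}+\sum_jh(I_j) \tag{17}$$

$$\le H(a)-\sum_i\frac{O_i}{T_i+T/n}+\sum_j\left(\mathbf 1\{u_j<y_j\}\ln\frac nd+\frac{dI_j}{T}\right). \tag{18}$$

Line (17) uses subadditivity and the tangent to $h$ at $T_i$. Line (18) uses $1+nz/T\le(n/d)(1+dz/T)$ for the terms with $I_j>0$. Because $\sum_jI_j\le T$ and $d\le Y$, the last sum has mean at most $Y\ln(n/d)+d\le\Lambda Y$. ∎

Together the lemmas show that the cost of learning in row $i$ is recovered by removing occurrences of $i$.

**Proposition 6 (Editor Bound)** *Suppose that $d\le T$. Let $\gamma=\sqrt{d/(16LT)}$, $\alpha=1/(4\gamma\Lambda)$, and $U=G-\alpha H$. For all fixed rewards and every fixed input $a$,*

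$$R^\tau_{n,d}(a)\le2\,\mathbb E[U(a')-U(a)]+16\Lambda\sqrt{dLT}. \tag{19}$$

**Proof**

$$4\sum_i\sqrt{Lm_i}\le\sqrt{32LTX} \tag{20}$$

$$\le\alpha X+\frac{8LT}{\alpha} \tag{21}$$

$$\le2\alpha\,\mathbb E[H(a)-H(a')]+\frac{Y}{2\gamma}+32\gamma\Lambda LT. \tag{22}$$

Line (20) is the Cauchy–Schwarz inequality with $\sum_i(T_i+T/n)=2T$. Line (21) is the inequality of arithmetic and geometric means, and line (22) follows from Lemma 5.

Substitute (22) and $\Gamma=2\,\mathbb E[G(a')-G(a)]$ into (8). The terms in $Y$ cancel, and $32\gamma\Lambda LT$ and $2d\Lambda/\gamma$ both equal $8\Lambda\sqrt{dLT}$. ∎

### 3.3 The Cascade

We now average over a chain of strategies whose gains telescope. Chains of this kind, built by other means, appear in Dagan et al. (2024), Peng and Rubinstein (2024), and Zhang et al. (2024).

**Definition 7** *Let $K=\lceil\sqrt T\rceil$. Let $a^{(0)}$ play action $1$ in every round. Let $a^{(l+1)}$ be the output of an editor with input $a^{(l)}$, with $\gamma$ as in Proposition 6 and with its own independent random numbers. The* cascade *draws $l$ uniformly from $\{0,\dots,K-1\}$ once, and plays $a^{(l)}$. (If $d>T$, it plays $a^{(0)}$.)*

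In each round the editors are run in order, so the cascade is an online algorithm. With $\theta=\infty$, an editor uses $O(n)$ arithmetic operations per round and per toll. By (9), the total is polynomial in $n$ and $T$.

**Theorem 8 (Cascade Bound)** *On every fixed reward sequence, and for every $\theta$, the cascade satisfies*

$$\mathbb E[R^\tau_{n,d}]\le18\Lambda\sqrt{dLT}. \tag{23}$$

*In particular, with $\theta=\infty$ this bounds $\mathbb E[R^T_{n,d}]$.*

**Proof**

If $d>T$, the bound exceeds $T$. Otherwise, the rewards are fixed and the editor that reads $a^{(l)}$ has random numbers independent of $a^{(l)}$. So Proposition 6 applies conditionally on $a^{(l)}$. Averaging over $l$ gives

$$\mathbb E[R^\tau_{n,d}]\le\frac2K\,\mathbb E[U(a^{(K)})-U(a^{(0)})]+16\Lambda\sqrt{dLT}. \tag{24}$$

By subadditivity, a constant sequence minimizes $H$. Since $0\le G\le T$, the first term is at most $2T/K\le2\sqrt T$. ∎

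### 3.4 Restarts

Restarting an algorithm when it exceeds a budget converts a bound in expectation into a tail bound, as in Altschuler and Talwar (2018). Here it also protects against revisions, whose times need not be known.

**Corollary 9** *For every $B\le T$ there is an algorithm that satisfies, against every $B$-opponent,*

$$\mathbb E[R^T_{n,d}]\le212\Lambda\sqrt{dLBT},\qquad \Pr\left[R^T_{n,d}>424\Lambda\sqrt{dLBT}\right]\le e^{-B}. \tag{25}$$

**Proof**

Let $T'=\lceil T/B\rceil$ and $\theta=36\Lambda\sqrt{dLT'}$. Divide time into epochs, each of which runs a fresh cascade with horizon $T'$. An epoch ends when its own regret reaches $\theta$, when it has lasted $T'$ rounds, or at time $T$. If there are $J$ epochs, then

$$R^T_{n,d}\le J(\theta+1)\le53J\Lambda\sqrt{dLT/B}. \tag{26}$$

Call an epoch *lucky* if its cascade would never reach $\theta$ against the next $T'$ vectors of the plan in force in its first round, padded with zeros if necessary. By Theorem 8 and Markov's inequality, each epoch is lucky with probability at least $1/2$, conditionally on the random numbers of all earlier epochs.

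A lucky epoch other than the last either lasts $T'$ rounds or is interrupted by a revision. Each of these happens at most $B-1$ times, so fewer than $2B$ epochs are lucky. Hence $\mathbb E[J]\le4B$. If $J>8B$, then fewer than $2B$ of the first $8B$ epochs are lucky. By the Azuma–Hoeffding inequality this has probability at most $e^{-B}$. ∎

## 4 Lower Bounds

From here on, $c$ and $C$ denote positive absolute constants.

### 4.1 Martingales

We need a standard consequence of the fourth moment method.

**Lemma 10** *Let $Z$ be the final value of a martingale that starts at $0$ and has increments in $[-1,1]$. If its conditional variances always sum to at most $\sigma^2$, where $\sigma\ge1$, then*

$$\mathbb E[Z^+]\ge\frac{(\mathbb E[Z^2])^{3/2}}{14\sigma^2}. \tag{27}$$

**Proof**

An increment $\Delta$ with conditional variance $v$ gives $e^{\pm\Delta/\sigma}$ a conditional mean of at most $e^{v/\sigma^2}$. Hence $\mathbb E[e^{\pm Z/\sigma}]\le e$. Since $z^4/24\le\cosh z-1$, we get $\mathbb E[Z^4]\le49\sigma^4$. Hölder's inequality gives $\mathbb E[Z^2]\le(\mathbb E|Z|)^{2/3}(\mathbb E[Z^4])^{1/3}$, and $\mathbb E[Z^+]=\mathbb E|Z|/2$. ∎

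### 4.2 Forests

**Definition 11** *A transformation is a* $(p,b)$-forest *if there are disjoint sets $A_1,\dots,A_p$ of $b$ actions each, and distinct actions $j_1,\dots,j_p$ outside them, such that each member of $A_g$ is sent to $j_g$ or to itself, and all other actions are fixed.*

The construction below retires heavily used actions, as in Blum and Mansour (2007). It also moves the rewards through a succession of actions that later become worthless, as in the lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024). We arrange for the two effects to multiply.

**Theorem 12 (Forest Bound)** *Let $P=pb\le\min\{n/3,T\}$, and let $\mathcal F$ contain every $(p,b)$-forest. Consider any one of the following cases:*

1. *the observed regret of any algorithm against $b$-opponents;*
2. *the observed regret of a blind algorithm on fixed sequences;*
3. *when $b=1$, the expected regret of any algorithm on fixed sequences.*

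*Let $V$ and $W$ be the algorithm's worst-case mean regrets for $\mathcal F$ and for $\mathcal F_{n,1}$. If $W\le T/(96P)$, or if $p=1$ and $W\le T/96$, then $V\ge c\sqrt{PT}$.*

**Proof**

*The rewards.* Let $\ell=\lfloor T/P\rfloor\ge T/(2P)$. Divide the first $P\ell$ rounds into $P$ phases of length $\ell$, grouped into $b$ blocks of $p$ consecutive phases. All later rewards are $0$. Choose $P$ actions $z_1,\dots,z_P$ as *sentinels*. From the other actions choose $2p$ disjoint groups $A_g^s$ of $b$ actions each, indexed by $g\le p$ and $s=\pm1$. Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs.

A member of $A^s_g$ is *live* during the $g$th phase of each block, unless it has been retired. In round $t$ of phase $m$ the rewards are as follows.

- A live member of $A^s_g$ has reward $(7+s\epsilon_t)/8$, which is $3/4$ or $1$.
- The sentinel $z_m$ has reward $1/2$.
- The sentinels $z_{m+1},\dots,z_P$ have reward $1/4$.
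- Every other action has reward $0$.

The *load* of a group member $i$ is the sum of $q^t_i$ over the rounds in which it has been live. At the end of each block except the last, retire every member whose load is at least $\ell$. Thus no load exceeds $2\ell$. The total load of a group grows by at most $\ell$ per block, so each group has a *survivor* that is never retired.

For each choice of signs this is a $b$-opponent, since the $q^t$ can be computed from the history. In cases 2 and 3 the retirements do not depend on the agent's actions, so it is a fixed sequence. Hence $V$ and $W$ bound the regrets averaged over the signs. They also bound the mean regrets at any fixed earlier time, because all later rewards may be replaced by $0$.

*The agent must play live actions.* Let $\mu_i$ be the mean final load of $i$, and let $\mu=\sum_i\mu_i$. We claim that

$$\mu\ge P\ell/8. \tag{28}$$

Let $f_m$ be the mean number of plays of $z_{m+1},\dots,z_P$ in phase $m$, and let $v_m$ be the mean number of plays of $z_m$ in phase $m$. Consider the regret at the end of phase $m$. Sending $z_{m+1},\dots,z_P$ to $z_m$ gains $1/4$ per play in phase $m$ and changes nothing earlier, so $f_m\le4W$. Sending $z_m$ to an action that is live in phase $m$ gains at least $1/4$ per play in that phase and loses at most $1/4$ per earlier play. Summing over $m$ gives

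$$\sum_mv_m\le4PW+\sum_mf_m\le8PW. \tag{29}$$

The agent's mean payoff is therefore at most $\mu+\frac12\sum_mv_m+\frac14\sum_mf_m\le\mu+5PW$. The action $z_P$ earns at least $P\ell/4$, so $\mu\ge P\ell/4-6PW$. If $W\le T/(96P)$, then $W\le\ell/48$ and (28) follows.

If $p=1$, a survivor earns at least $3P\ell/4$, while the agent's mean payoff is at most $(P\ell+\mu)/2$. So $\mu\ge P\ell/2-2W$, and (28) follows from $W\le T/96\le P\ell/48$.

*Live actions accumulate regret.* For $i\in A^s_g$, let

$$Z_i=-s\sum_{t:\ i\text{ live}}a^t_i\epsilon_t, \tag{30}$$

with $q^t_i$ in place of $a^t_i$ in case 3. Let $j$ be a survivor of $A_g^{-s}$. Then $r^t_j-r^t_i$ equals $-s\epsilon_t/4$ when $i$ is live and is non-negative otherwise. So the $(i,j)$ entry of the final regret matrix is at least $Z_i/4$.

For a fixed $s$, consider the transformation that, for every $g$, sends each $i\in A^s_g$ with $Z_i>0$ to one chosen survivor of $A^{-s}_g$. It is a $(p,b)$-forest. Averaging over the two values of $s$ gives

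$$V\ge\frac18\sum_i\mathbb E[Z_i^+], \tag{31}$$

where the sum is over the $2P$ group members.

Whether $i$ is live in round $t$ is determined by the past, and $\epsilon_t$ is independent of the past and of $a^t$. So the partial sums in (30) form a martingale whose conditional variances sum to at most $2\ell$. In cases 1 and 2, $\mathbb E[Z_i^2]=\mu_i$. In case 3 there are $\ell$ live rounds, and the Cauchy–Schwarz inequality gives $\mathbb E[Z_i^2]\ge\mu_i^2/\ell$. In all cases $\mathbb E[Z_i^2]\ge\mu_i^2/(2\ell)$, so

$$V\ge\frac{\sum_i\mu_i^3}{112\,(2\ell)^{5/2}} \tag{32}$$

$$\ge\frac{2P(\ell/16)^3}{112\,(2\ell)^{5/2}} \tag{33}$$

$$\ge c\sqrt{PT}. \tag{34}$$

Line (32) applies Lemma 10 with $\sigma^2=2\ell$. Line (33) follows from (28) by convexity, and line (34) uses $\ell\ge T/(2P)$. ∎

## 5 Minimax Regret

### 5.1 Rates

Write $V\approx f$ if $cf\le V\le Cf\ln^{3/2}n$.

**Theorem 13** *Let $1\le d\le k\le n$, $T\ge n^5$, and $1\le B\le T$. Then*

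$$V_B(\mathcal F_{k,d})\approx\sqrt{T\min\{k,dB\}}, \tag{35}$$

$$V_{blind}(\mathcal F_{k,d})\approx\sqrt{kT}, \tag{36}$$

$$V_{exp}(\mathcal F_{k,d})\approx\sqrt{dT}. \tag{37}$$

*The upper bounds hold for every $T$.*

**Proof**

The upper bounds follow from Proposition 2, Theorem 8 and Corollary 9, because $\mathcal F_{k,d}\subseteq\mathcal F_{n,d}$.

For the lower bound in (35), let

$$k'=\min\{k,\lfloor n/3\rfloor\},\qquad p=\min\{d,k'\},\qquad b=\min\{B,\lfloor k'/p\rfloor\}. \tag{38}$$

Since $k'\ge k/5$, the product $P=pb$ satisfies $\min\{k,dB\}/10\le P\le k'$. The set $\mathcal F_{k,d}$ contains every $(p,b)$-forest. If $W\le T/(96P)$, case 1 of Theorem 12 gives $V\ge c\sqrt{PT}$. Otherwise (3) gives

$$V\ge\frac Wn\ge\frac{T}{96nP}\ge\frac{\sqrt{PT}}{96}, \tag{39}$$

because $T\ge n^2P^3$. The same argument proves (36) using case 2 with $B=T$, and (37) using case 3 with $B=1$. ∎

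On fixed sequences, then, observed regret can be made as small as expected regret up to logarithmic factors, but a blind algorithm pays for every source. Internal and swap regret do not show this polynomial gap, because both have $k=d$.

### 5.2 Examples

For a single target no condition on the horizon is needed.

**Corollary 14 (One Target)** *For every $T$ and every $B\le T$,*

$$V_B(\mathcal F_{n,1})\approx\sqrt{T\min\{n,B\}},\qquad V_{blind}(\mathcal F_{n,1})\approx\sqrt{T\min\{n,T\}}. \tag{40}$$

**Proof**

The upper bounds are those of Theorem 13, together with the trivial bound $T$. For the lower bounds, apply Theorem 12 with $p=1$ and $b=\min\{B,\lfloor n/3\rfloor\}$, taking $B=T$ in the blind case. Here $V=W$, so either $V\ge c\sqrt{bT}$ or $V>T/96\ge\sqrt{bT}/96$. ∎

The usual potential arguments for regret matching, whether observed or expected, remain valid against $T$-opponents. By (40), no argument with that property can prove Theorem 8.

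Sources and targets also govern a larger class of varieties. Call $\mathcal F$ *symmetric* if it is closed under relabeling the actions. Call it *hereditary* if fixing some of the sources of a member, and leaving its other values unchanged, always gives another member. For instance, $\mathcal F_{n,1}$ is the smallest hereditary set that contains the external transformations.

**Corollary 15** *Let $\mathcal F$ be symmetric and hereditary. Let $k\ge1$ and $d$ be the largest numbers of sources and of targets among its members, and let $T\ge n^5$. Within a factor $C\ln^{3/2}n$, both $V_{exp}(\mathcal F)$ and $V_1(\mathcal F)$ equal $\sqrt{dT}$, and both $V_{blind}(\mathcal F)$ and $V_T(\mathcal F)$ equal $\sqrt{kT}$.*

**Proof**

We have $\mathcal F_{1,1}\subseteq\mathcal F\subseteq\mathcal F_{k,d}$, which gives the upper bounds and allows us to use (39).

Given $F\in\mathcal F$, color the actions red or blue independently and uniformly, and keep only the red sources with blue images. The result is in $\mathcal F$, and none of its targets is a source. Each source is kept with probability $1/4$, and each target with probability at least $1/4$. So $\mathcal F$ has a member of this kind with at least $d/4$ targets, and one with at least $k/4$ sources.

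The first member shows that $\mathcal F$ contains every $(\lceil d/4\rceil,1)$-forest. For the second, let $\lambda_1\ge\lambda_2\ge\cdots$ be the numbers of sources sent to its targets. Since $\sum_g\lambda_g\le(1+\ln n)\max_gg\lambda_g$, the set $\mathcal F$ contains every $(p_0,b_0)$-forest for some pair with $k/(4+4\ln n)\le p_0b_0\le n$.

In both cases $\mathcal F$ also contains all forests with smaller parameters. Writing either pair as $(p_0,b_0)$, apply (38) with $(p_0b_0,p_0,b_0)$ in place of $(k,d,B)$, and conclude as in Theorem 13. ∎

## 6 Conclusion

We have shown that an agent can gain a polynomial factor by using its own realized actions, even though they carry no information about the rewards. For the varieties considered here, observed regret on fixed sequences is governed by the number of targets. It is governed by the number of sources if the agent is blind or the opponent is fully adaptive, and a limited number of revisions interpolates between the two.

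Our bounds differ by a factor of up to $\ln^{3/2}n$, and we do not know whether one target allows the $O(\sqrt{T\ln n})$ rate of external regret. We have not tried to optimize the condition $T\ge n^5$. The cascade is also tuned to $d$, and it remains open whether a single algorithm attains (23) for all $d$ at once.
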